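\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\allowdisplaybreaks

\begin{document}

\title{\bf A short proof of the oracle inequality for quasi-Bayesian\\ reduced rank regression with incomplete response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mai and Alquier showed that a quasi-posterior mean built on a spectral Student prior adapts to the unknown rank in reduced rank regression with missing responses. Their argument combines Bernstein's inequality, two PAC-Bayes bounds and two lemmas of Dalalyan on the prior. We give a short, self-contained proof. The posterior is treated directly as a ratio of two integrals, and the prior is handled by Hadamard's inequality and one integration by parts. We also show that one constant in the original statement is too small when the sub-exponential scale of the noise is large. Our proof gives the stated constant on a larger range of parameters than the original argument covers, and a nearly optimal replacement elsewhere.
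\end{abstract}

\section{Introduction}

Reduced rank regression predicts several responses from common covariates through a coefficient matrix of low rank \cite{anderson,izenman}. For the case where only some responses are recorded, Mai and Alquier \cite{MA22} proposed the mean of a quasi-posterior based on the squared loss and a spectral scaled Student prior. Their main result, \cite[Theorem 1]{MA22}, is an oracle inequality with leading constant $1+\delta$. For an $m\times p$ matrix of rank $r$ and $n$ observations, its remainder has order $r(m+p)/n$ up to a logarithm, whatever the distribution of the observed positions.

The proof in \cite{MA22} follows the PAC-Bayes scheme of \cite{catoni,MA15}. All moments of the excess loss are estimated so that Bernstein's inequality applies. Two PAC-Bayes bounds are then obtained with the Donsker--Varadhan formula. Finally, two results are imported from Dalalyan \cite[Lemmas 1 and 2]{dalalyan}: the second moment of the prior, which comes from the marginal law of its columns, and a bound on the Kullback--Leibler divergence between the prior and a translate. The extension to bilinear regression \cite{mai23} also relies on PAC-Bayes bounds, as does the recent analysis of Gibbs posteriors in singular models \cite{WY}. We know of no shorter proof of the theorem in the literature.

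In this paper we prove the inequality from three short lemmas. A power series bounds the exponential moment of the loss. The divergence theorem bounds the second moment of the prior, with no need to identify a marginal or a normalizing constant. Hadamard's inequality bounds the change in the prior density under a low-rank translation. The theorem then follows from the inequalities of Jensen and Markov. No Bernstein inequality, relative entropy or variational formula is used, and no result of \cite{MA22} or \cite{dalalyan} is assumed.

One correction to the statement cannot be avoided. The bound in \cite{MA22} does not involve the noise scale $\xi$, although the weight that the posterior gives to the data tends to zero as $\xi$ grows. We show that the bound is false for large $\xi$. We keep the assumptions, the estimator and the tuning of \cite{MA22}, and change only the factor in front of the remainder, and only outside the range covered by the original proof. Section~\ref{sec:constant} gives the exact comparison.

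Several of the ideas are borrowed. Bounding the numerator and denominator of a posterior separately is classical \cite{GGV,SW}; see \cite{SM} for Gibbs posteriors. Our bound on the denominator is the Jensen step that underlies the Donsker--Varadhan formula, applied to one measure. Running the analysis at a temperature other than that of the posterior is familiar from \cite{catoni,zhang}. Exponential moment bounds like Lemma~\ref{lem:loss} are standard, and \cite{WY} has a version for sub-Gaussian noise. Translating this prior and comparing determinants after whitening is Dalalyan's method \cite{dalalyan}. Our change is to perturb a rectangular factor, by rank $r$, instead of its Gram matrix, by rank $2r$; this halves the coefficient of the logarithm. The second moment in Lemma~\ref{lem:moment} is known \cite{dalalyan}, and our derivation is an identity of Stein's type \cite{stein}. Stein's method is applied to matrix Student laws in \cite{GOR}.

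Section~\ref{sec:model} recalls the model and the estimator, and Section~\ref{sec:theory} states the results. Proofs are in the appendix, where Sections~\ref{app:lemmas} and~\ref{app:main} contain the entire proof of the oracle inequality.

\section{Reduced rank regression with incomplete response}
\label{sec:model}

\subsection{Notations}
We write $\|A\|_F$ for the Frobenius norm of a matrix, $\langle\cdot,\cdot\rangle$ for the associated inner product and $\|A\|_\infty$ for the largest absolute entry. Given a probability distribution $P$ on the positions of $A$, set $\|A\|_{F,P}^2=\sum_{I}P(I)A_I^2$, so that $\|A\|_{F,P}\le\|A\|_F$. The matrix $\Pi_C(A)$ is obtained by clipping each entry of $A$ to $[-C,C]$.

\subsection{Model}
The setting is that of \cite{MA22}. A nonzero design $X\in\R^{\ell\times m}$ is given, $M^*\in\R^{m\times p}$ is unknown, and the data are the pairs $(\mathcal I_i,Y_i)$ with
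\[
Y_i=(XM^*)_{\mathcal I_i}+\mathcal E_i,\qquad i=1,\dots,n.
\]
The positions $\mathcal I_i$ are drawn independently from an arbitrary distribution $\Pi$ on $\{1,\dots,\ell\}\times\{1,\dots,p\}$.

\begin{assume}
\label{as:bounded}
We have $\|XM^*\|_\infty\le C$ for a known $C>0$.
\end{assume}

\begin{assume}
\label{as:noise}
The $\mathcal E_i$ are centered, independent, and independent of the positions. For known $\sigma,\xi>0$, they satisfy $\E\,\mathcal E_i^2\le\sigma^2$ and $\E|\mathcal E_i|^k\le\sigma^2k!\,\xi^{k-2}$ for all integers $k\ge3$.
\end{assume}

\subsection{The quasi-Bayesian approach}
Given a prior $\pi$ and $\lambda>0$, the empirical risk, the quasi-posterior and the estimator are
\[
r_n(M)=\frac1n\sum_{i=1}^n\bigl(Y_i-\Pi_C(XM)_{\mathcal I_i}\bigr)^2,\qquad
\hat\rho_\lambda(dM)\propto e^{-\lambda r_n(M)}\pi(dM),\qquad
\widehat{XM}_\lambda=\int\Pi_C(XM)\,\hat\rho_\lambda(dM).
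\]
The empirical and population excess risks are denoted by
\[
D(M)=r_n(M)-r_n(M^*),\qquad L(M)=\|\Pi_C(XM)-XM^*\|_{F,\Pi}^2 .
\]
For each sample, both are bounded continuous functions of $M$, and $\hat\rho_\lambda\propto e^{-\lambda D}\pi$.

\subsection{Prior specification}
Throughout, $\pi$ is the spectral scaled Student distribution with scale $\tau>0$. Its density on $\R^{m\times p}$ is
\[
\pi(M)\propto\det(\tau^2\mathbf I_m+MM^\intercal)^{-(m+p+2)/2}.
\]

\section{Theoretical analysis}
\label{sec:theory}

\subsection{Main results}
Fix $\delta>0$. As in \cite{MA22}, let $C_1=8(\sigma^2+C^2)$, $C_2=64C\max(\xi,C)$ and
\[
\tau^*=\sqrt{\frac{C_1(m+p)}{nmp\|X\|_F^2}},\qquad
\lambda^*=n\min\Bigl(\frac1{2C_2},\frac{\delta}{C_1(1+\delta)}\Bigr).
\]
For $\gamma>0$ and $\varepsilon\in(0,1)$, define the oracle bound
\begin{multline}
\label{eq:oracle}
\mathcal R(\gamma,\varepsilon)=\inf_{0\le r\le mp}\ \inf_{\substack{\bar M\in\R^{m\times p}\\ \rank(\bar M)\le r}}
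\Biggl\{(1+\delta)\|X\bar M-XM^*\|_{F,\Pi}^2\\
+\frac\gamma n\left[4r(m+p+2)\log\left(1+\frac{\|X\|_F\|\bar M\|_F}{\sqrt{C_1}}\sqrt{\frac{nmp}{r(m+p)}}\right)+(m+p)+2\log\frac2\varepsilon\right]\Biggr\},
\end{multline}
where the term containing $r$ is read as $0$ when $r=0$. Finally, put
\[
\Gamma_0=\frac{C_1(1+\delta)^2}{\delta},\qquad \Gamma=\max\Bigl(\Gamma_0,\ C_1+\frac{C_2}2\Bigr).
\]

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{as:bounded} and~\ref{as:noise} hold, and take $\tau=\tau^*$. For every $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,
\[
\bigl\|\widehat{XM}_{\lambda^*}-XM^*\bigr\|_{F,\Pi}^2\le\mathcal R(\Gamma,\varepsilon).
\]
\end{theorem}

The choice $\bar M=M^*$ gives adaptation to the rank.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, let $r^*=\rank(M^*)$. With probability at least $1-\varepsilon$,
\[
\bigl\|\widehat{XM}_{\lambda^*}-XM^*\bigr\|_{F,\Pi}^2\le\frac\Gamma n\left[4r^*(m+p+2)\log\Bigl(1+\frac{\|M^*\|_F}{\tau^*\sqrt{r^*}}\Bigr)+(m+p)+2\log\frac2\varepsilon\right].
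\]
\end{corollary}

A few more lines give contraction of the posterior, the counterpart of \cite[Theorem 2]{MA22}.

\begin{theorem}
\label{thm:contraction}
In the setting of Theorem~\ref{thm:main}, let $\Gamma'=\max(\Gamma_0,C_1+2C_2)$. For every $\varepsilon\in(0,1)$,
\[
\E\,\hat\rho_{\lambda^*}\bigl(\{M:L(M)\le\mathcal R(\Gamma',\varepsilon)\}\bigr)\ge1-\varepsilon .
\]
\end{theorem}

\subsection{Comparison with the original statement}
\label{sec:constant}
Theorem 1 of \cite{MA22} asserts the bound $\mathcal R(\Gamma_0,\varepsilon)$ for all values of the parameters. Near its end, the proof there replaces $n/\lambda^*$ by $C_1(1+\delta)/\delta$. That is an upper bound only if
\begin{equation}
\label{eq:range}
2C_2\le C_1(1+\delta)/\delta .
\end{equation}

\begin{remark}
Under \eqref{eq:range} we have $\Gamma=\Gamma'=\Gamma_0$, so both theorems of \cite{MA22} are recovered with their stated constants. In this case our proof even gives \eqref{eq:oracle} with $r(m+p+2)$ in place of $4r(m+p+2)$, because $\mu=\lambda$ in Section~\ref{app:main}. More generally, Theorem~\ref{thm:main} is exactly \cite[Theorem 1]{MA22} whenever $C_1+C_2/2\le\Gamma_0$. Since $\Gamma_0\ge4C_1$, this holds for every $\delta$ as soon as $C_2\le6C_1$.
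\end{remark}

The term $C_2/2$ in $\Gamma$ is necessary.

\begin{proposition}
\label{prop:lower}
Fix any $C,\sigma,\xi,\delta>0$ and $\varepsilon\in(0,1)$. Theorem~\ref{thm:main} becomes false if $\Gamma$ is replaced by a positive number $\gamma<C_2/2$.
\end{proposition}

Thus the original statement fails whenever $\Gamma_0<C_2/2$, for example when $C=\sigma=\delta=1$ and $\xi=3$. In the remaining window $C_2/2\le\Gamma_0<C_1+C_2/2$, which lies outside \eqref{eq:range}, we do not decide whether $\Gamma_0$ itself is valid. There Theorem~\ref{thm:main} holds with $\Gamma\le\Gamma_0+C_1\le\frac54\Gamma_0$.

\section{Conclusion}
The oracle inequality of Mai and Alquier follows from one exponential moment bound and a direct estimate of the ratio that defines the posterior. The argument uses only three properties of the prior: symmetry, a second moment bound, and a pointwise bound under translations. For the spectral Student prior, each can be read off the unnormalized density.

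\appendix
\section{Appendix: proofs}

\subsection{Preliminary results}
\label{app:lemmas}

The first lemma concerns the data, and the other two concern the prior.

\begin{lemma}
\label{lem:loss}
Let $0<\mu\le2n/C_2$ and $\kappa=C_1\mu/(2n)$. Under Assumptions~\ref{as:bounded} and~\ref{as:noise}, every $M$ satisfies
\[
\E\,e^{\mu[(1-\kappa)L(M)-D(M)]}\le1
\qquad\text{and}\qquad
\E\,e^{\mu[D(M)-(1+\kappa)L(M)]}\le1 .
\]
\end{lemma}

\begin{proof}
Put $d_i=(\Pi_C(XM)-XM^*)_{\mathcal I_i}$. Then $|d_i|\le2C$, $\E\,d_i^2=L(M)$ and $nD(M)=\sum_i(d_i^2-2d_i\mathcal E_i)$. Let $s=\pm\mu/n$, $x=sd_i^2$ and $u=-2sd_i$. Both $|x|$ and $|u|\xi$ are at most $1/8$. Expanding $e^{u\mathcal E_i}$ in series gives
\[
\E\bigl[e^{x+u\mathcal E_i}\mid\mathcal I_i\bigr]
\le e^x\Bigl[1+\sigma^2u^2\Bigl(\frac12+\sum_{k\ge1}8^{-k}\Bigr)\Bigr]
\le1+x+x^2+\sigma^2u^2
\le1+\Bigl(s+\frac{C_1s^2}2\Bigr)d_i^2,
\]
where we used $e^x\le1+x+x^2$ and $\frac9{14}e^{1/8}\le1$. Take expectations, apply $1+y\le e^y$ and multiply over $i$. This yields $\E\,e^{\pm\mu D(M)}\le e^{\mu(\pm1+\kappa)L(M)}$, which is the claim.
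\end{proof}

\begin{lemma}
\label{lem:moment}
The prior is proper, and $\int\|M\|_F^2\,\pi(dM)\le mp\tau^2$.
\end{lemma}

\begin{proof}
Write $S=\tau^2\mathbf I_m+MM^\intercal$ and $f=(\det S)^{-(m+p+2)/2}$. We have
\[
\nabla f=-(m+p+2)fS^{-1}M,\qquad
\frac{\partial(SM)_{ij}}{\partial M_{ij}}=\tau^2+(MM^\intercal)_{ii}+(M^\intercal M)_{jj}+M_{ij}^2 .
\]
The second expression sums to $mp\tau^2+(m+p+1)\|M\|_F^2$, and $\langle S^{-1}M,SM\rangle=\|M\|_F^2$. Hence
\[
\operatorname{div}(fSM)=(mp\tau^2-\|M\|_F^2)f .
\]
Since $\langle SM,M\rangle\ge0$, the field $fSM$ has nonnegative flux out of every ball $B$ centered at $0$. By the divergence theorem, $\int_B(\|M\|_F^2-mp\tau^2)f\,dM\le0$. The factor in parentheses exceeds $1$ outside a fixed ball, so $f$ is integrable. Now let $B$ increase to $\R^{m\times p}$.
\end{proof}

Recall Hadamard's inequality: $\det(AA^\intercal)$ is at most the product of the squared lengths of the rows of $A$.

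\begin{lemma}
\label{lem:shift}
If $\rank(\bar M)\le r$, then $\pi(\bar M+W)\ge e^{-K}\pi(W)$ for every $W$, where
\[
K=r(m+p+2)\log\Bigl(1+\frac{\|\bar M\|_F}{\tau\sqrt r}\Bigr)\qquad(K=0\text{ if }r=0).
\]
\end{lemma}

\begin{proof}
Assume $r\ge1$, and let $S=\tau^2\mathbf I_m+WW^\intercal$. Choose an orthogonal $Q$ such that, with $T=QS^{-1/2}$, the matrix $T\bar M$ has at most $r$ nonzero rows. Its row lengths $h_j$ satisfy $\sum_jh_j\le\sqrt r\,\|T\bar M\|_F\le\sqrt r\,\|\bar M\|_F/\tau$.

As $TST^\intercal=\mathbf I_m$, the block matrix $T[\,\tau\mathbf I_m\,,\,W\,]$ has unit rows. So row $j$ of $A=T[\,\tau\mathbf I_m\,,\,\bar M+W\,]$ has length at most $1+h_j$. The Hadamard and arithmetic--geometric mean inequalities give
\[
\frac{\det\bigl(\tau^2\mathbf I_m+(\bar M+W)(\bar M+W)^\intercal\bigr)}{\det S}
=\det(AA^\intercal)\le\prod_j(1+h_j)^2\le\Bigl(1+\frac{\|\bar M\|_F}{\tau\sqrt r}\Bigr)^{2r}.
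\]
Raise this to the power $(m+p+2)/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Write $\lambda=\lambda^*$ and take
\[
\mu=n\min\Bigl(\frac2{C_2},\frac\delta{C_1(1+\delta)}\Bigr)\in[\lambda,4\lambda],\qquad
\kappa=\frac{C_1\mu}{2n}\le\frac\delta{2(1+\delta)}<\frac12 .
\]
Fix $r$ and $\bar M$ with $\rank(\bar M)\le r$, and let $K$ be as in Lemma~\ref{lem:shift}. Clipping cannot increase the distance to $XM^*$, and $\pi$ is symmetric, so Lemma~\ref{lem:moment} gives
\begin{equation}
\label{eq:b}
b:=\int L(\bar M+W)\,\pi(dW)\le\|X\bar M-XM^*\|_{F,\Pi}^2+\|X\|_F^2\,mp\tau^2
=\|X\bar M-XM^*\|_{F,\Pi}^2+\frac{C_1(m+p)}n .
\end{equation}

The sample will enter only through the two random variables
\[
U=\frac1\mu\log\int e^{\mu[(1-\kappa)L-D]}\,d\pi,\qquad
V=\int D(\bar M+W)\,\pi(dW)-(1+\kappa)b .
\]
Lemma~\ref{lem:loss} and Fubini's theorem give $\E\,e^{\mu U}\le1$ and, after Jensen's inequality, $\E\,e^{\mu V}\le1$. By Markov's inequality, with probability at least $1-\varepsilon$ both $U$ and $V$ are at most $\mu^{-1}\log(2/\varepsilon)$.

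To bound the normalizing constant of the posterior, substitute $M=\bar M+W$, then use Lemma~\ref{lem:shift} and Jensen's inequality:
\[
\int e^{-\lambda D}\,d\pi\ge e^{-K}\int e^{-\lambda D(\bar M+W)}\,\pi(dW)\ge e^{-K-\lambda[(1+\kappa)b+V]} .
\]
Since $\lambda\le\mu$, Jensen's inequality also gives $\int e^{\lambda[(1-\kappa)L-D]}\,d\pi\le e^{\lambda U}$. Dividing,
\begin{equation}
\label{eq:key}
\int e^{\lambda(1-\kappa)L}\,d\hat\rho_\lambda\le e^{K+\lambda[(1+\kappa)b+U+V]} .
\end{equation}
By convexity of the squared norm and of the exponential, and because $1/\lambda\le4/\mu$, we obtain with probability at least $1-\varepsilon$
\[
\bigl\|\widehat{XM}_\lambda-XM^*\bigr\|_{F,\Pi}^2\le\int L\,d\hat\rho_\lambda
\le\frac{1+\kappa}{1-\kappa}\,b+\frac{4K+2\log(2/\varepsilon)}{\mu(1-\kappa)} .
\]
The constants satisfy
\begin{equation}
\label{eq:constants}
\frac{1+\kappa}{1-\kappa}\le\frac{2+3\delta}{2+\delta}\le1+\delta,\qquad
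\frac n{\mu(1-\kappa)}\le\frac n\mu(1+2\kappa)=\frac n\mu+C_1\le\Gamma,\qquad
(1+\delta)C_1\le\Gamma .
\end{equation}
With \eqref{eq:b} and $\tau=\tau^*$, the error is therefore at most the expression in braces in \eqref{eq:oracle}, for $\gamma=\Gamma$. That expression is deterministic. Along a sequence of pairs $(r,\bar M)$ for which it decreases to its infimum, the corresponding events decrease, so their intersection still has probability at least $1-\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:contraction}}

\begin{proof}
Repeat the preceding proof with $\mu=\lambda$ and $\kappa=C_1\lambda/(2n)$. Then \eqref{eq:key} still holds, and so does \eqref{eq:constants} with $\Gamma'$ in place of $\Gamma$. Put $v=\lambda^{-1}\log(2/\varepsilon)$ and $t=[(1+\kappa)b+K/\lambda+2v]/(1-\kappa)$. On the event $\{V\le v\}$, Markov's inequality and \eqref{eq:key} give $\hat\rho_\lambda(L>t)\le e^{\lambda(U-v)}$. Hence
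\[
\E\,\hat\rho_\lambda(L>t)\le\mathbb P(V>v)+e^{-\lambda v}\,\E\,e^{\lambda U}\le\varepsilon .
\]
By \eqref{eq:b} and \eqref{eq:constants}, $t$ is at most the expression in braces in \eqref{eq:oracle}, for $\gamma=\Gamma'$. Pass to the infimum by monotone convergence.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
We build a design for which the prior is so concentrated that the posterior misses the signal. Fix $m\ge2$ with $2\gamma(m+3)<C_2(m+2)$. Let $p=1$ and $\ell=m$, let $\Pi$ be uniform, and let $\mathcal E_i=0$. With $\lambda=\lambda^*$ and $a=C^2/(4m)$, take
\[
M^*=(C/2,0,\dots,0)^\intercal,\qquad X=\operatorname{diag}(1,x,\dots,x),\qquad x=\exp\Bigl(\frac{\lambda a+n^{2/3}}{m+2}\Bigr).
\]
Both assumptions hold. Let $n\to\infty$. The ratio $\lambda/n\le1/(2C_2)$ is constant, and $\tau=\tau^*$ has order $1/(x\sqrt n)$. Choosing $r=1$ and $\bar M=M^*$ in \eqref{eq:oracle} shows that
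\begin{equation}
\label{eq:toosmall}
\limsup_{n\to\infty}\mathcal R(\gamma,\varepsilon)\le\frac{2\gamma(m+3)}{C_2(m+2)}\,a<a .
\end{equation}

Each position is observed with frequency $1/m+O_{\mathbb P}(n^{-1/2})$. The computation \eqref{eq:b}, with $\bar M=0$ and these frequencies in place of $\Pi$, gives $\int r_n\,d\pi\le a+O_{\mathbb P}(n^{-1/2})$. By Jensen's inequality,
\[
Z:=\int e^{-\lambda r_n}\,d\pi\ge\exp\bigl(-\lambda a-O_{\mathbb P}(\sqrt n)\bigr).
\]
Fix $\eta>0$, and consider the sets $A_1=\{\max_{j\ge2}|M_j|>C/x\}$ and $A_2=\{|M_1|>\eta\}\setminus A_1$. Uniformly on $A_1$ we have $r_n\ge4a-o_{\mathbb P}(1)$, so
\[
\hat\rho_\lambda(A_1)\le\exp\bigl(-3\lambda a+o_{\mathbb P}(n)\bigr).
\]
For $p=1$ the prior density is $c_m\tau^3(\tau^2+\|M\|_F^2)^{-(m+3)/2}\le c_m\tau^3|M_1|^{-m-3}$, where $c_m$ depends only on $m$. Thus $\pi(A_2)=O(\tau^3x^{1-m})=O(x^{-m-2})$, and
\[
\hat\rho_\lambda(A_2)\le\pi(A_2)/Z\le\exp\bigl(-n^{2/3}+O_{\mathbb P}(\sqrt n)\bigr).
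\]
The first entry of $\widehat{XM}_\lambda$ is at most $\eta+C\hat\rho_\lambda(A_1\cup A_2)$ in absolute value. As $\eta$ is arbitrary, it tends to $0$ in probability. Therefore
\[
\bigl\|\widehat{XM}_\lambda-XM^*\bigr\|_{F,\Pi}^2\ge\frac1m\Bigl(\frac C2-o_{\mathbb P}(1)\Bigr)^2=a-o_{\mathbb P}(1).
\]
By \eqref{eq:toosmall}, the error exceeds $\mathcal R(\gamma,\varepsilon)$ with probability tending to one.
\end{proof}

\end{document}
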